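# Learning Tree-Structured Relational Preference Networks without Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koriche showed that tree-structured conditional preference relational networks (*CPR-nets*) of constant arity, clause size and domain size are efficiently online learnable from optimization tasks and from ranking tasks. His proof samples networks by means of the Matrix-Tree Theorem. We give a short, self-contained proof that uses no linear algebra. A random dependency tree is built by inserting attributes one at a time, and one elementary fact about forests shows that it has the required distribution. For any linear loss in $[0,\lambda]$, the regret over a class $\mathcal N$ of such networks is at most $\lambda\sqrt{T\ln|\mathcal N|}$ after $T$ trials. With $a$ attributes and $r$ references, drawing a network takes $\mathcal O(a^3+a^2r^c)$ operations on real numbers, where $c$ is the clause size.

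## 1 Introduction

A system that recommends products or configurations has to discover what its user likes, often while it is already in service. Conditional preference networks (*CP-nets*) [3] describe such tastes by local statements, each ordering the values of one variable given the values of its parents. The CPR-nets of Koriche [14,15] carry this idea over to databases of interrelated objects. The main result of [14] (Theorems 4 and 5 there) is that *tree-structured* CPR-nets of constant arity, clause size and domain size can be learned online, with sublinear regret and in polynomial time, from both optimization tasks and ranking tasks.

The learner in that result is Expanded Hedge [10,13], which favors each network exponentially according to its past performance. Its regret is easy to bound. The difficulty is to draw a network, because the parents chosen by different attributes must not form a cycle. In [14] this is done with the Matrix-Tree Theorem [19] and Kulkarni's generation method [16]. The later learner for tree-structured distributions in [2] also relies on determinants, as do the faster samplers of [6]. Wilson's sampler [20] avoids them, but its running time depends on the weights, which Hedge can make exponentially unbalanced. One could also combine Follow the Perturbed Leader [12] with Edmonds' algorithm [8], at the price of a perturbation analysis and a correctness proof for cycle contraction.

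In this paper, we draw the tree by plain induction on the attributes. Set one attribute aside, draw a tree on the others with adjusted weights, and put the attribute back. To do so, let each old node toss a coin to decide whether it becomes a child of the new one, and then attach the new one to a node that still leads to the root. The justification consists of a one-step induction on forests (Lemma 3) and the expansion of a product (Lemma 4). No determinants, linear systems, random walks or cycle contractions are involved. We recover the regret bound of [14] with the same constant, and the cost of drawing a network drops from $\mathcal O(a^5r^c)$ to $\mathcal O(a^3+a^2r^c)$. The only results we quote are Hoeffding's lemma and the power mean inequality.

Several ingredients have earlier sources. The adjusted weights are those of *state reduction* for Markov chains [11,17], also known as the directed star-mesh transformation [9]. The closest work is that of Sonin [18], presented again by Benek Gursoy et al. [1], who show that this reduction divides the total weight of trees by a known factor. They group trees by forests as we do, and our Lemma 3 is identity (10) in the arXiv version of [1], where it is derived from Cayley's tree enumerator. For undirected graphs, Durfee et al. [7] lift a random spanning tree back through the elimination of a vertex. Our contribution is to turn Sonin's counting argument into a three-step sampler for directed trees, with a direct proof, and to base the learnability theorem on it.

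## 2 Language and Semantics

We recall the part of the framework of [14] that concerns tree-structured networks. A *relational schema* has object types, $a$ *attributes* and at most $r$ *references*, where $r\ge1$. Attributes and references take typed tuples of at most $k$ objects as arguments. Each attribute $\mathtt a$ has a set $\mathtt V_{\mathtt a}$ of at most $d$ values, and an *aggregator* $\gamma_{\mathtt a}$ that sends subsets of $\mathtt V_{\mathtt a}$ to elements of $\mathtt V_{\mathtt a}$. Throughout, $k$, $d$ and the clause size $c$ are constants.

**Language.** A *clause* $\mathtt C$ for an attribute $\mathtt a$ has the form

$$\mathtt a(\mathbf x):\mathtt y_1\succ\cdots\succ\mathtt y_{|\mathtt V_{\mathtt a}|}\ \mid\ \mathtt r_1(\mathbf x_1),\dots,\mathtt r_q(\mathbf x_q),\ \mathtt b(\mathbf x')=\mathtt y',$$

where the $\mathtt r_i$ are references and the last atom is optional. If that atom is present, the attribute $\mathtt b$ is the *parent* of $\mathtt a$. The body has at most $c$ atoms, admits a join tree, and contains all the variables in $\mathbf x$. Clauses are identified up to renaming of variables.

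The *contexts* of $\mathtt C$ are the values in $\mathtt V_{\mathtt b}$, or the single symbol $1$ if there is no parent. A *table* for $\mathtt C$ chooses a total order $\pi$ of $\mathtt V_{\mathtt a}$ for each context $\mathtt v$, and the resulting triples $\langle\mathtt C,\mathtt v,\pi\rangle$ are its *entries*. We call a clause together with a table a *rule*. A *tree-structured CPR-net* has one rule for each attribute, and its parent relation has no cycle. We write $\mathcal N$ for the class $\mathcal N_{\mathtt{tree}}[c,d]$ of all these networks, and assume $|\mathcal N|\ge2$, since otherwise there is nothing to learn.

Once the attribute and its parent (or the absence of one) are fixed, a rule is determined by at most $c$ reference names, one of constantly many patterns of variables, and one of at most $(d!)^d$ tables. This leaves $\mathcal O(r^c)$ possibilities. Hence all rules can be listed in $\mathcal O(a^2r^c)$ time, and $\ln|\mathcal N|=\mathcal O(a\log(2ar))$.

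**Semantics.** A *skeleton* fixes at most $n$ objects of each type and interprets the references. An *outcome* $I$ over the skeleton gives a value $\mathtt a_I(\mathbf o)$ to every *ground attribute* $\mathtt a(\mathbf o)$, where $\mathbf o$ is a tuple of objects of the appropriate types.

For a clause $\mathtt C$ with parent $\mathtt b$, collect the values $\mathtt v$ for which the body can be satisfied in $I$ with $\mathbf x=\mathbf o$ and $\mathtt y'=\mathtt v$. Applying $\gamma_{\mathtt b}$ to this set gives the *active context* $\mathtt C_I(\mathbf o)$. For a clause without a parent, $\mathtt C_I(\mathbf o)=1$. An active context depends only on the skeleton and on the values of the parent. It can be computed in polynomial time by trying the at most $n^{kc}$ assignments to the object variables. (The join trees used in [14] give a better exponent, which we do not need.)

A *worsening flip* for a network $N$ moves one ground attribute to a later value in the order that $N$ prescribes for its active context. We write $I\succ_N J$ if a nonempty sequence of worsening flips leads from $I$ to $J$.

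## 3 Preference Reasoning

A learner must be able to answer queries with its current network $N$. In an *optimization task*, it receives a partial outcome, in which some ground attributes have the unknown value $*$, and returns a completion that is maximal for $\succ_N$. In a *ranking task*, it receives $m$ outcomes over one skeleton and lists them so that $I$ precedes $J$ whenever $I\succ_N J$.

Both tasks yield to the usual parents-first sweep for acyclic CP-nets [3]. List the ground attributes so that all those of a parent precede all those of its children. To optimize, go through the list and replace each $*$ by the first value in the order for its active context, which is already determined. To rank, let $\rho(I)$ be the vector that records, along the list, the position of each value $\mathtt a_I(\mathbf o)$ in the order for its active context. Sort the outcomes by lexicographically increasing $\rho$.

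**Lemma 1.** *For $N\in\mathcal N$, these procedures solve optimization and ranking tasks in polynomial time.*

*Proof.* A worsening flip increases one coordinate of $\rho$ and leaves the earlier ones unchanged. So $I\succ_N J$ implies that $\rho(I)$ is lexicographically smaller than $\rho(J)$. Hence $\succ_N$ is a strict partial order and the ranking is correct.

Let $J$ be the computed completion and $J'$ any other. Overwrite the values of $J'$ by those of $J$ in list order. Each change takes place in the active context of $J$ and installs the first value for that context, so it reverses a worsening flip. Thus $J\succ_N J'$.

Both procedures compute at most $an^k$ active contexts per outcome. ∎

## 4 Preference Learning

In trial $t$, the learner picks a network $N_t\in\mathcal N$, possibly at random, and uses it to answer a task $x_t$. It then sees the user's solution $y_t$ and suffers the loss $\ell_t(N_t)$, where $\ell_t(N)=\ell(N;x_t,y_t)\in[0,\lambda]$. The sequence of examples is arbitrary. With $L_t(N)=\sum_{\tau\le t}\ell_\tau(N)$, the *regret* after $T$ trials is

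$$\sum_{t=1}^T\mathbb E\,\ell_t(N_t)-\min_{N\in\mathcal N}L_T(N).$$

The class is *efficiently learnable* if some learner has regret sublinear in $T$ and spends polynomial time per trial. A loss is *linear* if $\ell(N;x,y)$ is the sum of losses $\ell(e;x,y)$ over the entries $e$ of $N$. As is implicit in the time bounds of [14], we charge unit cost for an operation on real numbers, including exponentials, logarithms and uniform random draws.

We use Expanded Hedge in the following form, which does not need to know $T$:

$$\mathbb P(N_t=N)\ \propto\ e^{-\eta_tL_{t-1}(N)},\qquad \eta_t=\frac2\lambda\sqrt{\frac{\ln|\mathcal N|}{t}}.\tag{1}$$

Its regret bound is standard [4,5], and we include the proof. Divided by $T$, it is the bound displayed in Lemma 2 of [14].

**Lemma 2.** *For every $T$, the regret of (1) is at most $\lambda\sqrt{T\ln|\mathcal N|}$.*

*Proof.* Put
$$\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1{|\mathcal N|}\sum_{N}e^{-\eta L_t(N)}\Big).$$
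Then $\Phi_0=0$, and $\Phi_t$ is nonincreasing in $\eta>0$ by the power mean inequality. Hoeffding's lemma [4, Lemma A.1] states that $\ln\mathbb E\,e^{-\eta X}\le-\eta\,\mathbb EX+\eta^2\lambda^2/8$ for a random variable $X\in[0,\lambda]$. Applied to $X=\ell_t(N_t)$, it gives
$$\mathbb E\,\ell_t(N_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\eta_t\lambda^2/8.$$
Sum over $t$, using $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$ for $t\ge2$. Keeping only the best network in $\Phi_T$, we obtain
$$\sum_{t\le T}\mathbb E\,\ell_t(N_t)\le\Phi_T(\eta_T)+\frac{\lambda^2}8\sum_{t\le T}\eta_t\le\min_NL_T(N)+\frac{\ln|\mathcal N|}{\eta_T}+\frac{\lambda^2}8\sum_{t\le T}\eta_t.$$
Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, each of the last two terms is at most $\frac\lambda2\sqrt{T\ln|\mathcal N|}$. ∎

It remains to sample from (1). A *forest* on a finite set gives a parent to some of the nodes without creating a cycle, where a loop counts as a cycle. The nodes without a parent are its *roots*. A *tree* is a forest whose only root is the node $0$.

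**Lemma 3.** *Let $\mu$ be a probability distribution on the nodes of a forest in which $0$ is a root, and let $R$ be the component of $0$. If every other root independently draws a parent from $\mu$, the result is a tree with probability $\mu(R)$.*

*Proof.* We use induction on the number of other roots. If there are none, $\mu(R)=1$. Otherwise, let one of them, with component $Q$, draw first. A parent in $Q$ creates a cycle. A parent in $R$ enlarges the component of $0$ to $R\cup Q$, and any other parent leaves it equal to $R$. By induction, the probability of ending with a tree is
$$\mu(R)\big(\mu(R)+\mu(Q)\big)+\big(1-\mu(R)-\mu(Q)\big)\mu(R)=\mu(R).\qquad∎$$

Now take nodes $0,\dots,z$ and weights $w(i,j)\ge0$ for $1\le i\le z$ and $0\le j\le z$. If $f(i)$ denotes the parent of $i$ in a forest $f$, the weight $w(f)$ is the product of $w(i,f(i))$ over the nodes that have a parent. Let $Z(w)$ be the total weight of all trees, and assume $Z(w)>0$.

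For $z=0$ there is a single tree, of weight $1$, and the sampler returns it. For $z\ge1$, define
$$s=\sum_{j<z}w(z,j),\qquad \mu(j)=\frac{w(z,j)}s,\qquad w'(i,j)=w(i,j)+w(i,z)\,\mu(j)\qquad(i,j<z).$$
Here $s>0$, because $z$ has a parent in some tree of positive weight. The sampler proceeds in three steps.

1. Recursively draw a tree $g$ on $\{0,\dots,z-1\}$ with the weights $w'$.
2. Independently, each node $1\le i<z$ keeps its parent with probability $w(i,g(i))/w'(i,g(i))$, and otherwise takes $z$ as its parent.
3. Let $R$ be the component of $0$ in the resulting forest. Give $z$ the parent $j\in R$ with probability $\mu(j)/\mu(R)$.

**Lemma 4.** *The sampler returns each tree $f$ with probability $w(f)/Z(w)$, in $\mathcal O(z^3)$ operations. Moreover, $Z(w)=sZ(w')$ for $z\ge1$.*

*Proof.* We use induction on $z$. Let $h$ range over the forests on $\{0,\dots,z\}$ whose roots are $0$ and $z$, and let $R_h$ be the component of $0$ in $h$. Every tree $f$ arises exactly once by choosing such an $h$ and a parent $j\in R_h$ for $z$. Then $w(f)=s\,w(h)\mu(j)$, so
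$$Z(w)=s\sum_hw(h)\,\mu(R_h).\tag{2}$$

For a tree $g$ on $\{0,\dots,z-1\}$, expanding the product $w'(g)$ gives one term
$$\omega(g,D)=\prod_{i\notin D}w(i,g(i))\ \prod_{i\in D}w(i,z)\,\mu(g(i))$$
for each $D\subseteq\{1,\dots,z-1\}$. Redirecting the nodes of $D$ to $z$ turns $g$ into one of the forests $h$. The pair $(g,D)$ yields a given $h$ exactly when $D$ is the set of children of $z$ in $h$, and $g$ is a tree obtained from $h$ by deleting $z$ and giving new parents to the nodes of $D$. By Lemma 3,
$$\sum_{(g,D)\text{ yielding }h}\omega(g,D)=w(h)\sum_g\prod_{i\in D}\mu(g(i))=w(h)\,\mu(R_h).\tag{3}$$
Summing (3) over $h$ and comparing with (2) shows that $Z(w')=Z(w)/s>0$. In particular, the induction hypothesis applies to step 1.

Steps 1 and 2 therefore produce $(g,D)$ with probability $\omega(g,D)/Z(w')$. By (3), they produce $h$ with probability $w(h)\mu(R_h)/Z(w')$, so step 3 almost surely has $\mu(R)>0$. It returns the tree $f$ given by $h$ and $j$ with overall probability $w(h)\mu(j)/Z(w')=w(f)/Z(w)$.

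Each of the $z$ levels of the recursion takes $\mathcal O(z^2)$ operations. ∎

A network is a tree with a rule attached to each edge, so the sampler implements (1).

**Theorem 1.** *For constant $k,c,d$ and any linear loss with values in $[0,\lambda]$, there is a learner for $\mathcal N_{\mathtt{tree}}[c,d]$ whose regret is at most $\lambda\sqrt{T\ln|\mathcal N|}$ for every $T$. To choose its network, it uses $\mathcal O(a^2r^c)$ evaluations of entry losses and $\mathcal O(a^3+a^2r^c)$ other operations per trial.*

*Proof.* Number the attributes $1,\dots,a$, and let $0$ stand for "no parent". Let $\mathcal A_{ij}$ be the possibly empty set of rules for attribute $i$ with parent $j$. A network consists of a tree $f$ on $\{0,\dots,a\}$ and a rule $\sigma_i\in\mathcal A_{i,f(i)}$ for each attribute $i$.

For every rule $\sigma$, maintain the total loss $L_{t-1}(\sigma)$ of its entries over the past trials. In trial $t$, put
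$$u(\sigma)=e^{-\eta_tL_{t-1}(\sigma)},\qquad w(i,j)=\sum_{\sigma\in\mathcal A_{ij}}u(\sigma).$$
Then $Z(w)>0$, since $\mathcal N$ is nonempty. Draw $f$ by Lemma 4, and then draw each $\sigma_i\in\mathcal A_{i,f(i)}$ independently with probability $u(\sigma_i)/w(i,f(i))$. By linearity of the loss, a network $N$ is obtained with probability
$$\frac{w(f)}{Z(w)}\prod_{i=1}^a\frac{u(\sigma_i)}{w(i,f(i))}=\frac{e^{-\eta_tL_{t-1}(N)}}{Z(w)}.$$
This is (1), so Lemma 2 bounds the regret.

There are $\mathcal O(a^2r^c)$ rules, each with at most $d$ entries, and the tree costs $\mathcal O(a^3)$ operations. The number $|\mathcal N|$ needed for $\eta_t$ equals $Z(w)$ for $w(i,j)=|\mathcal A_{ij}|$. It is computed once, from the recursion $Z(w)=sZ(w')$. ∎

We finish with the two losses of [14]. Let $e=\langle\mathtt C,\mathtt v,\pi\rangle$ be an entry for an attribute $\mathtt a$.

For an optimization task $I$ with the user's completion $J$, the loss $\ell_{\mathtt{opt}}(e;I,J)$ is $1$ if some tuple $\mathbf o$ has $\mathtt a_I(\mathbf o)=*$, $\mathtt C_J(\mathbf o)=\mathtt v$, and $\mathtt a_J(\mathbf o)$ not first in $\pi$. Otherwise it is $0$.

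For a ranking task on $m$ outcomes, the loss $\ell_{\mathtt{rank}}$ of $e$ counts the pairs $(I,J)$ such that the user ranks $J$ before $I$, although some $\mathbf o$ has $\mathtt C_I(\mathbf o)=\mathtt C_J(\mathbf o)=\mathtt v$ and $\mathtt a_I(\mathbf o)$ before $\mathtt a_J(\mathbf o)$ in $\pi$. The condition "$=\mathtt v$" is not written in [14], and the proof below holds with or without it.

Both losses extend to networks by linearity. A network has at most $ad$ entries, so we may take $\lambda=ad$ and $\lambda=adm^2$ respectively. These exceed the values quoted in [14] by the constant factor $d$, which allows for several entries of one table being charged in the same trial.

**Theorem 2.** *For constant $k,c,d$, the class $\mathcal N_{\mathtt{tree}}[c,d]$ is efficiently learnable from optimization tasks under $\ell_{\mathtt{opt}}$, with regret $\mathcal O\big(a^{3/2}\sqrt{T\log(2ar)}\big)$. It is also efficiently learnable from ranking tasks on $m$ outcomes under $\ell_{\mathtt{rank}}$, with regret $\mathcal O\big(a^{3/2}m^2\sqrt{T\log(2ar)}\big)$.*

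*Proof.* Apply Theorem 1 with the above values of $\lambda$ and with $\ln|\mathcal N|=\mathcal O(a\log(2ar))$. The loss of an entry is computed from at most $n^k$ active contexts per outcome, and hence in polynomial time. By Lemma 1, the prediction made with $N_t$ takes polynomial time as well. ∎
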